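# A Sharp Lower Bound for the Armijo–Newton Corrector in Noninterior Continuation with Uniform $P$-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow's continuation method for complementarity problems obtains superlinear convergence by reducing a smoothing parameter quickly. We study the cost of one reduction, from $\mu$ to $\mu'$, when the smoothed equations are solved by Newton's method with the monotone Armijo rule. For each backtracking factor at most $4/5$ and each Armijo constant in $(0,1/2)$, we construct a $P$-matrix problem of order ten on which the smoothed minimum function requires $\Omega(\sqrt{\mu/\mu'})$ iterations as $\mu'\to0$. The bound holds for all starting points in a fixed neighbourhood of the previous point on the central path. Its order is optimal for uniform $P$-functions with a bounded, Lipschitz-continuous Jacobian. Within this class, and in fixed dimension, the cost is polylogarithmic in $\mu/\mu'$ if the function is strongly monotone, and logarithmic if the smoothed Fischer–Burmeister function is used instead.

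**Key words.** complementarity problems, continuation methods, uniform $P$-functions, damped Newton method, lower bounds.

**AMS (MOS) subject classifications.** 90C33, 65H10, 90C60.

**Abbreviated title.** The Cost of a Continuation Step.

## 1 Introduction

We are concerned with the complementarity problem of finding $x,y\in\mathbb R^n$ such that
$$x\ge0,\quad y\ge0,\quad x^Ty=0,\quad y=F(x),$$
where $F$ is a uniform $P$-function. Kojima, Mizuno and Noma [11] established the existence of a central path $z(\mu)$ for this problem. Building on [3, 9], Kanzow [10] follows the path by solving smooth equations formed with one of the functions
$$\varphi_\mu(a,b):=a+b-\sqrt{(a-b)^2+4\mu},\qquad \psi_\mu(a,b):=a+b-\sqrt{a^2+b^2+2\mu}.$$
The first smooths $2\min\{a,b\}$, and the second smooths the Fischer–Burmeister function [8].

Theorem 3.11 of [10] bounds the distance between consecutive points on the path, as a reason for starting Newton's method at the previous point. Theorem 3.15 shows that a fast reduction of $\mu$ and of the tolerances makes the outer iterates converge superlinearly. Section 4 of that paper points out that the whole theory holds for both functions and that they behave alike in computations. The Newton iterations within an outer iteration are not counted.

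We count them for Newton's method with the monotone Armijo rule. Suppose that $F'$ is bounded and Lipschitz-continuous, that $\mu\le1$, and that the subproblem with parameter $\mu$ is solved to the tolerance $\sqrt\mu/2$. For large $\mu/\mu'$, the worst-case cost of passing from $\mu$ to $\mu'$ is as follows.

| Function | Class of $F$ | Newton iterations |
|---|---|---|
| $\varphi_\mu$ | uniform $P$ | $\Theta(\sqrt{\mu/\mu'})$ |
| $\varphi_\mu$ | strongly monotone | $O(\log^{n+1}(\mu/\mu'))$ |
| $\psi_\mu$ | uniform $P$ | $O(\log(\mu/\mu'))$ |

The constants depend on the dimension, the modulus and smoothness constants of $F$, and the line search parameters.

Our main result is the lower bound in the first row. It is proved for backtracking factors at most $4/5$, using one $10\times10$ matrix which depends only on the line search parameters. Thus the superlinear outer rate of [10] cannot be supplemented by a bound on the inner work that is uniform in the right-hand side. The second row, which needs a separate argument, shows that this obstruction appears in the passage from strongly monotone functions to uniform $P$-functions. The other two upper bounds follow from standard estimates for damped Newton methods, cf. [13].

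Earlier complexity results for noninterior methods concern cautious parameter updates. For $P$-matrix problems, Burke and Xu [2] reach accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, with a constant depending on the matrix and the starting point. Dai et al. [6] obtain a polynomial bound for symmetric cone programs. The closest negative results known to us concern the unsmoothed minimum function. Ben Gharbia and Gilbert [1] show that full Newton steps can cycle for $P$-matrices, and Dussault, Frappier and Gilbert [7] show that the Harker–Pang globalization can take $n$ iterations. The core of our example is a circulant matrix of the kind used for cycling in [1, 14]. Here, however, the equations are smooth, the method converges globally, and the number of iterations is unbounded while the matrix stays fixed.

Section 2 collects the definitions and elementary estimates. The example is constructed and analysed in Section 3, the upper bounds are proved in Section 4, and Section 5 discusses the scope of the results.

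We write $z=(x,y)$ and use $\|\cdot\|$ for the Euclidean norm, $I$ for an identity matrix and $\log$ for the logarithm to base two. The vectors $e_1,e_2,e_3$ are the unit vectors of $\mathbb R^3$, and $e$ is their sum. Scalar functions and inequalities are applied to vectors componentwise.

## 2 Background Material

**Definition 2.1** *A mapping $F:\mathbb R^n\to\mathbb R^n$ is a uniform $P$-function with modulus $\gamma>0$ if*
$$\max_i\,(x_i-\tilde x_i)(F_i(x)-F_i(\tilde x))\ge\gamma\|x-\tilde x\|^2\quad\forall x,\tilde x\in\mathbb R^n.$$
*It is strongly monotone with modulus $\gamma$ if this holds with the maximum replaced by the sum.*

A matrix $A$ is a $P$-matrix if its principal minors are positive or, equivalently, if $\max_i\xi_i(A\xi)_i>0$ for all $\xi\ne0$; see [5]. An affine mapping with such a matrix is a uniform $P$-function. For $\varphi:\mathbb R^2\to\mathbb R$ and $\mu>0$, put
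$$F_\varphi(z):=\begin{pmatrix}F(x)-y\\ \varphi(x,y)\end{pmatrix},\qquad \mathcal N(\mu):=\{z\mid \|F_{\varphi_\mu}(z)\|\le\sqrt\mu/2\}.$$
The tolerance $\varepsilon=\sqrt\mu/2$ satisfies the condition $\mu=O(\varepsilon^2)$ of [10, Theorem 3.15].

The following facts are taken from Theorems 3.2, 3.6 and 3.8, Lemma 3.7 and Section 4 of [10].

**Lemma 2.2** *Let $F$ be a continuous uniform $P$-function and $\mu>0$. Then $F_{\varphi_\mu}$ and $F_{\psi_\mu}$ have the same unique zero $z(\mu)$, and $\mathcal N(\mu)$ is compact. Moreover, $|\varphi_\mu-\varphi_{\mu'}|$ and $|\psi_\mu-\psi_{\mu'}|$ are at most $2|\sqrt\mu-\sqrt{\mu'}|$ for all $\mu'\ge0$.*

We also need a standard bound on the Newton matrices.

**Lemma 2.3** *Let $A$ range over a compact set of $P$-matrices, and let $D_a,D_b$ be diagonal with entries in $[0,2]$ and $D_a+D_b\ge I/2$. Then the matrices*
$$\begin{pmatrix}A&-I\\D_a&D_b\end{pmatrix}$$
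*have uniformly bounded inverses. So do the matrices $I+\Lambda(A-I)$, where $\Lambda$ is diagonal with entries in $[0,1]$.*

**Proof.** A null vector has the form $(\xi,A\xi)$ with $D_a\xi+D_bA\xi=0$. Then $\xi_i(A\xi)_i\le0$ for all $i$, so $\xi=0$. The bound follows by compactness. For the last assertion take $D_a=I-\Lambda$ and $D_b=\Lambda$. □

The partial derivatives of all functions $\varphi$ used below satisfy these conditions on $D_a,D_b$. Hence the following method is well defined for continuously differentiable uniform $P$-functions.

**Algorithm 2.4** *(Damped Newton method)*

*(S.0): Choose $z^0\in\mathbb R^{2n}$, $\rho\in(0,1)$ and $\sigma\in(0,1/2)$. Set $j=0$.*

*(S.1): Solve $F_\varphi'(z^j)\Delta z^j=-F_\varphi(z^j)$.*

*(S.2): Let $t_j$ be the largest $t\in\{1,\rho,\rho^2,\ldots\}$ with*
$$\|F_\varphi(z^j+t\Delta z^j)\|^2\le(1-2\sigma t)\|F_\varphi(z^j)\|^2.\tag{1}$$

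*(S.3): Set $z^{j+1}:=z^j+t_j\Delta z^j$, increase $j$ by one and go to (S.1).*

For $\varphi_\mu$ and $\psi_\mu$ the method is scale invariant. For $\theta>0$, the substitution
$$(F,\mu,z^0)\mapsto(\theta F(\cdot/\theta),\ \theta^2\mu,\ \theta z^0)\tag{2}$$
multiplies all iterates and residuals by $\theta$.

Part of our analysis applies to general concave smoothings of the minimum, such as those of Chen and Mangasarian [4].

**Definition 2.5** *Let $\chi_0(s):=\min\{0,s\}$. A $\tau$-smoothing is a concave, continuously differentiable function $\chi:\mathbb R\to\mathbb R$ with $|\chi-\chi_0|\le\tau$. We associate with it*
$$\varphi(a,b):=2a+2\chi(b-a),\qquad E(s,h):=\chi(s)+\chi'(s)h-\chi(s+h).$$

The function $\varphi_\mu$ is associated with the $\sqrt\mu$-smoothing
$$\chi_\mu(s):=\tfrac12\bigl(s-\sqrt{s^2+4\mu}\bigr),$$
which satisfies $|\chi_\mu''|\le1/(4\sqrt\mu)$.

**Lemma 2.6** *Every $\tau$-smoothing has the following properties.*

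*(a) $0\le\chi'\le1$ and $0\le E(s,h)\le|h|$.*

*(b) $|\chi'(s)-\chi_0'(s)|\le2\tau/|s|$ for $s\ne0$.*

*(c) Let $s\ne0$. Up to an error of at most $2\tau(1+|h|/|s|)$, the number $E(s,h)$ equals $0$ if $s$ and $s+h$ have the same sign, and $|s+h|$ otherwise.*

**Proof.** The derivative $\chi'$ is nonincreasing. Since $\chi-\chi_0$ is bounded, its limits at $-\infty$ and $+\infty$ are $1$ and $0$. This gives (a). For (b), use concavity to compare $\chi'(s)$ with $(\chi(s)-\chi(0))/s$. Replacing $\chi$ by $\chi_0$ in the definition of $E$ and using (b) gives (c). □

## 3 Lower Bound

Throughout this section, $0<\rho\le4/5$ and $0<\sigma<1/2$ are fixed. Let $P$ be the cyclic shift of $\mathbb R^3$, so that $(Pv)_i=v_{i-1}$ with indices modulo three, and let
$$w:=(-\tfrac12,\tfrac32,\tfrac12)^T.$$

The idea comes from the mapping $v\mapsto v-e+\chi_0(3Pv)$. Near the origin, at a point where only $v_i$ is negative, its Newton direction is close to $e-3e_{i+1}$. These three directions sum to zero, and steps of length $t$ along them run through the cycle $tw,\ tPw,\ tP^2w$. We add seven variables. They stabilize this cycle, supply the decrease demanded by (1), and lead the method from the central path into the cycle with $t$ of order $\sqrt{\mu'/\mu}$.

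Set
$$\alpha:=10^{-3},\qquad\beta:=3+\alpha,\qquad N:=100/\sqrt{1-2\sigma},$$
$$W:=I+(\beta-1)P+P^2,\qquad g:=\Bigl(I+\frac\beta2P-\frac\alpha2W(I+P)\Bigr)w-e.$$
A large constant $K$ will be fixed in Lemma 3.2, and then a small constant $\eta\in(0,10^{-3}]$ in Lemma 3.3. Define $R>0$ by
$$(1-\sigma)\bigl(3+(1-\rho)^2R^2+\rho^2\bigr)=\tfrac54\beta-\rho\eta.\tag{3}$$
Since $3+\rho^2\le3.64$, this is possible, and $R$ stays in a compact subset of $(0,\infty)$ as $\eta$ ranges over $[0,10^{-3}]$.

Write $x=(x',x'',x_7,x_8,x_9,x_{10})\in\mathbb R^{10}$ with $x',x''\in\mathbb R^3$, and introduce the affine functions
$$v:=x'+e-\alpha Wx''-x_8g,\qquad u:=(I+P)v,\qquad f:=1-\frac{x_7}{\rho R}+\frac{1-\rho}{\rho(2-\rho)}\,x_9.$$
Define $s(x)=Bx+q$ by
$$\begin{aligned}
(s_1,s_2,s_3)^T&:=\beta Pv-\Bigl(\beta+\frac1{1-\rho}\Bigr)fe+Kx_{10}e,\\
(s_4,s_5,s_6)^T&:=u+Kx_{10}e,\\
s_7&:=-R+Kx_{10},\\
s_8&:=\frac{2(x_7/R-\rho)}{1-\rho}+100f+Kx_{10},\\
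s_9&:=\rho-2x_7/R+Kx_{10},\\
s_{10}&:=N.
\end{aligned}\tag{4}$$
Our example is $F(x):=Mx+q$ with $M:=I+B$.

**Lemma 3.1** *The matrix $M$ is a $P$-matrix for all $K$ and all $R>0$.*

**Proof.** Let $\Lambda=\operatorname{diag}(\lambda_i)$ have entries in $[0,1]$, and let $\Lambda',\Lambda''$ be its blocks belonging to $x',x''$. In the order $x_{10},x_7,x_9,x_8,(x',x'')$, the matrix $I+\Lambda B$ is block triangular, and its first four diagonal entries are one. The last diagonal block of $B$ is
$$\begin{pmatrix}\beta P\\I+P\end{pmatrix}\begin{pmatrix}I&-\alpha W\end{pmatrix}.$$
The identity $\det(I+UV)=\det(I+VU)$ therefore yields
$$\det(I+\Lambda B)=\det\bigl(I+\beta\Lambda'P-\alpha W\Lambda''(I+P)\bigr).\tag{5}$$
For $A:=\beta\Lambda'P$ we have $(I+A)^{-1}=(I-A+A^2)/(1+\beta^3\lambda_1\lambda_2\lambda_3)$. Thus $\|(I+A)^{-1}\|_\infty<14$, whereas $\|\alpha W\Lambda''(I+P)\|_\infty<0.01$. Hence (5) never vanishes, and by continuity from $\Lambda=0$ it is positive. The choices $\lambda_i\in\{0,1\}$ give the principal minors of $M$. □

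The next lemma locates the starting points.

**Lemma 3.2** *The constant $K$ can be chosen, independently of $\eta$, so that every $(x,y)\in\mathcal N(N^2)$ satisfies $y>x$ and $x_{10}\ge N/4$.*

**Proof.** Let $r:=y-Mx-q$. Then $y-x=s(x)+r$, and
$$|r_i|\le N/2,\qquad|x_i+\chi_{N^2}(y_i-x_i)|\le N/4$$
for all $i$. In particular, $y_{10}-x_{10}\in[N/2,3N/2]$. Since $\chi_{N^2}$ is increasing and $\chi_{N^2}(3N/2)=-N/2$, we get $x_{10}\ge N/4$.

Let a tilde denote restriction to the first nine indices. Then $\tilde y-\tilde x=\tilde B\tilde x+p$, where $p_i=q_i+r_i+Kx_{10}$. Neither $\tilde B$ nor $q$ depends on $K$, so $p_i\to\infty$ uniformly as $K\to\infty$. Once $p>0$, we can write
$$\chi_0(\tilde y-\tilde x)=\chi_0(\tilde B\tilde x+p)-\chi_0(p)=\Lambda\tilde B\tilde x$$
with $\Lambda$ diagonal and $0\le\Lambda\le I$. It follows that $\|(I+\Lambda\tilde B)\tilde x\|_\infty\le5N/4$. By Lemmas 2.3 and 3.1, $\tilde x$ is bounded independently of $K$ and $\eta$. Hence $\tilde y-\tilde x>0$ for large $K$. □

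We fix such a $K$. As $\eta$ varies, $M$ now stays in a compact set of $P$-matrices.

Let $\varphi$ be associated with a smoothing $\chi$. Once an iterate satisfies $y=Mx+q$, all later ones do, and
$$F_\varphi(z)=(0,2H(x)),\qquad H(x):=x+\chi(s(x)).$$
Let $d$ be the $x$-part of the Newton direction. For an affine function $h$, write $\Delta h:=h(x+d)-h(x)$. The Newton equations read
$$d_i+\lambda_i\Delta s_i=-H_i,\qquad\lambda_i:=\chi'(s_i).\tag{6}$$
For a trial step $t'$ we have $H(x+t'd)=(1-t')H-E$, where $H=H(x)$ and $E_i:=E(s_i,t'\Delta s_i)$. Expanding the square shows that $t'$ satisfies (1) if and only if
$$\Gamma(t'):=-(1-\sigma)\|H\|^2-\frac{H^TE}{t'}+\frac{\|t'H+E\|^2}{2t'}\le0.\tag{7}$$

Let $H^0(x):=x+\chi_0(s(x))=\min\{x,Mx+q\}$. The slow phase takes place near
$$\bar x:=(-e,\,0,\,\rho R,\,0,\,0,\,0).$$
At this point $v=0$ and $f=0$, and
$$s(\bar x)=(0,\,0,\,-R,\,0,\,-\rho,\,N),\qquad\bar H:=H^0(\bar x)=(-e,\,0,\,-(1-\rho)R,\,0,\,-\rho,\,0).\tag{8}$$
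The left-hand side of (3) is $(1-\sigma)\|\bar H\|^2$.

For $t>0$ and $i$ modulo three, let $\mathcal T_i(t)$ be the set of all $x$ with
$$|u_i|\le5\alpha t,\qquad|u_{i+1}-(1+\alpha)t|\le4.5\alpha t,\qquad|u_{i+2}-2(1+\alpha)t|\le4\alpha t,$$
$$s_8\ge t,\qquad|f|+|x_{10}|\le\sqrt\eta\,t.$$
The central step of the proof is to show that the method runs cyclically through these sets.

**Lemma 3.3** *The following holds for all sufficiently small $\eta$. Let $t\le\eta$ be a power of $\rho$, let $\chi$ be any $\eta t$-smoothing, and let $x\in\mathcal T_i(t)$ with $\|x-\bar x\|\le\eta$. Then (S.2) selects the step length $t$, and $x+td\in\mathcal T_{i+1}(t)$. Moreover, $\|H(x)\|\ge1$, $\|H^0(x)\|\ge1$, and $\|d\|$ is bounded by a constant depending only on $\rho$ and $\sigma$.*

**Proof.** The symbols $O$ and $o$ refer to $\eta\to0$ and are uniform in $t$, $\chi$, $x$ and the trial step. Both $H(x)$ and $H^0(x)$ equal $\bar H+o(1)$, and $d=O(1)$ by Lemma 2.3. This proves the last sentence of the lemma.

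We treat $i=1$. The other cases follow by shifting indices, since $W$ is circulant and the particular value of $g$ is not used.

*Rows 7, 9 and 10.* The numbers $-s_7,-s_9,s_{10}$ are positive and bounded away from zero. By (6) and Lemma 2.6 (b), the point $\hat x:=x+d$ satisfies
$$\hat x_7+s_7(\hat x)=O(\eta t),\qquad\hat x_9+s_9(\hat x)=O(\eta t),\qquad\hat x_{10}=O(\eta t).$$
Thus $\hat x_7=R+O(\eta t)$, $\hat x_9=2-\rho+O(\eta t)$ and $f(\hat x)=O(\eta t)$. The inequality $|f|+|x_{10}|\le\sqrt\eta\,t$ therefore holds at both ends of the segment $[x,\hat x]$, hence on all of it. On this segment $s_7$ and $s_9$ stay negative, and
$$(s_1,s_2,s_3)^T=\beta Pv+o(t),\qquad(s_4,s_5,s_6)^T=u+o(t).\tag{9}$$
Also $\Delta s_8=2+o(1)$, so the inequality $s_8\ge t$ is preserved.

*The remaining rows.* From $2v_k=u_k+u_{k+1}-u_{k+2}$ we obtain $\|v/t-w\|_\infty\le9\alpha$. Hence $s_2\le-t/2$, while $s_1,s_3,s_5,s_6,s_8\ge t/2$. By Lemma 2.6 (b),
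$$\lambda_2=1+o(1),\qquad\lambda_1,\lambda_3,\lambda_5,\lambda_6,\lambda_8=o(1).$$
Put $\lambda:=\lambda_4\in[0,1]$. Equations (6) and (8) give
$$d'=e-\beta\Delta v_1e_2+o(1),\qquad d''=-\lambda\Delta u_1e_1+o(1),\qquad d_8=o(1).$$
Now $\Delta v=d'-\alpha Wd''-d_8g$ and $We_1=(1,\beta-1,1)^T$. With $p:=\alpha\lambda\Delta u_1$, it follows that
$$\Delta v=(1+p,\ 1-\beta-p,\ 1+p)^T+o(1).$$
Since $\Delta u_1=\Delta v_1+\Delta v_3$, we conclude that
$$\Delta u=\Bigl(\frac2{1-2\alpha\lambda},\ -1-\alpha,\ -1-\alpha\Bigr)^T+o(1),\qquad\|\Delta v-(1,-2,1)^T\|_\infty\le4\alpha.\tag{10}$$

*Invariance.* Let $u^+:=u+t\Delta u$. By (10), $|u_2^+|\le5\alpha t$ and $|u_3^+-(1+\alpha)t|\le4.5\alpha t$. Furthermore,
$$u_1^+/t-2(1+\alpha)=u_1/t+(4\lambda-2)\alpha+\delta,\qquad|\delta|\le0.01\alpha+o(1).$$
If $u_1\ge\alpha t$, then $\lambda=o(1)$. If $u_1\le-\alpha t$, then $\lambda=1+o(1)$. In both cases, and also when $|u_1|<\alpha t$, we have
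$$|u_1/t+(4\lambda-2)\alpha|\le3\alpha+o(1).$$
Hence $|u_1^+-2(1+\alpha)t|\le4\alpha t$, and $x+td\in\mathcal T_2(t)$.

*The line search.* Let $t\le t'\le1$. By (9) and (10), $s_2$ and $s_3$ change sign between $x$ and $x+t'd$, while $s_1,s_7,s_9$ do not. Lemma 2.6 (c) gives $E_1,E_7,E_9=o(t')$ and
$$E_2=\beta(v_1+t'\Delta v_1)+o(t'),\qquad E_3=-\beta(v_2+t'\Delta v_2)+o(t').$$
We have $E=O(t')$ and $v_1-v_2=u_1-u_3$. Using (8), we get
$$-H^TE=\beta\bigl(u_1-u_3+t'(\Delta u_1-\Delta u_3)\bigr)+o(t').$$
Here $|u_1-u_3+2t|\le11\alpha t$ and $|\Delta u_1-\Delta u_3-3|\le6\alpha$. Therefore
$$\Bigl|-\frac{H^TE}{t'}-\Bigl(9-\frac{6t}{t'}\Bigr)\Bigr|\le3\alpha+17\alpha\beta+o(1)\le0.06.$$
By (3), $(1-\sigma)\|H\|^2\in[3.75,3.76]$ for small $\eta$. The last term of (7) is nonnegative and is $O(t')$. Consequently,
$$\Gamma(t)\le-3.75+3.06+o(1)<0,$$
whereas for every $t'\in[t/\rho,1]$,
$$\Gamma(t')\ge-3.76+9-6\rho-0.06\ge0.38.$$
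So all larger trial steps are rejected and $t$ is accepted. □

We fix such an $\eta$, which completes the definition of $M$ and $q$. It remains to show that the method enters the cycle.

Let $\bar d$ solve (6) with $H=\bar H$ and the slopes
$$\lambda_1=\cdots=\lambda_6=\lambda_8=\tfrac12,\qquad\lambda_7=\lambda_9=1,\qquad\lambda_{10}=0.\tag{11}$$
Solving successively gives
$$\bar d_{10}=0,\quad\bar d_7=(1-\rho)R,\quad\bar d_9=2-\rho,\quad\Delta f=0,\quad\Delta s_8=2,\quad\bar d_8=-1.$$
The first six rows give $\bar d'=e-\frac\beta2P\Delta v$ and $\bar d''=-\frac12(I+P)\Delta v$, so that
$$\Bigl(I+\frac\beta2P-\frac\alpha2W(I+P)\Bigr)\Delta v=e+g.$$
This matrix is nonsingular by the proof of Lemma 3.1, and the definition of $g$ yields $\Delta v=w$. Thus, at the point $\bar x+t\bar d$,
$$u=t(0,1,2)^T,\qquad s_8=2t,\qquad f=x_{10}=0.\tag{12}$$
In particular, all inequalities defining $\mathcal T_1(t)$ hold there with a slack proportional to $t$.

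**Lemma 3.4** *Apply Algorithm 2.4 with $\varphi=\varphi_\nu$ and $z^0\in\mathcal N(N^2)$. For all sufficiently small $\nu>0$, uniformly in $z^0$, we have*
$$t_0=1,\qquad t_1=\rho,\qquad\frac{\sqrt\nu}\eta\le t_2\le\frac{4\sqrt\nu}{\rho\eta},$$
*and $x^3=\bar x+t_2\bar d+O(\nu)$ belongs to $\mathcal T_1(t_2)$.*

**Proof.** The symbol $O$ now refers to $\nu\to0$. Put $\tau:=\sqrt\nu$. On compact sets not containing zero, $\chi_\nu=\chi_0+O(\nu)$ and $\chi_\nu'=\chi_0'+O(\nu)$. We use Lemma 2.3 throughout to pass from perturbations of the Newton equations to perturbations of their solutions.

From (4),
$$s(0)=\Bigl(-\frac e{1-\rho},\ 2e,\ -R,\ 100-\frac{2\rho}{1-\rho},\ \rho,\ N\Bigr).$$
Thus $s_8(0)\ge92$, and by (3),
$$3\le\|H^0(0)\|^2=\frac{3+(1-\rho)^2R^2}{(1-\rho)^2}<14^2.$$

*First iteration.* By Lemmas 2.2 and 3.2, the components of $y^0-x^0$ lie in a fixed compact subset of $(0,\infty)$. The full Newton step therefore leads to a point with $x=O(\nu)$ and $y=Mx+q$. Its residual is below $28$ for small $\nu$. The residual at $z^0$ is at least $2x_{10}^0-O(\nu)\ge N/2-O(\nu)$. Since $(1-2\sigma)N^2/4=50^2$, the full step is accepted.

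*Second iteration.* No component of $s(0)$ vanishes, and the negative ones have the indices $1,2,3,7$. Substitution in (6), using (8), shows that the Newton direction of $H^0$ at $0$ is $\bar x/\rho$. Hence the actual direction is $\bar x/\rho+O(\nu)$. The full step is rejected because
$$H_8^0(\bar x/\rho)=-(1/\rho-1)s_8(0)\le-23.$$
The step $\rho$ is accepted for small $\nu$ because
$$\|\bar H\|^2=(1-\rho)^2\|H^0(0)\|^2+\rho^2<(1-\rho)\|H^0(0)\|^2<(1-2\sigma\rho)\|H^0(0)\|^2.$$
For the first inequality we used $\rho(1-\rho)\|H^0(0)\|^2\ge3\rho$. Thus $x^2=\bar x+O(\nu)$.

*Third iteration.* At $x^2$ we have $H=\bar H+O(\tau)$. Since $|\chi_\nu''|\le1/(4\tau)$, the slopes differ from (11) by $O(\tau)$. Hence $d=\bar d+O(\tau)$. For $0<t'\le1$,
$$E_i=\int_0^{t'}\bigl(\chi_\nu'(s_i)-\chi_\nu'(s_i+\xi\Delta s_i)\bigr)\Delta s_i\,d\xi.$$
This is $O(\tau t')$ for $i=7,9$. For $i\le3$, replacing $s_i=O(\nu)$ by $0$ and then $\Delta s_i$ by $\beta w_{i-1}$ changes $E_i$ by $O(\tau t')$. Therefore
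$$E_i=\sqrt{(t'\beta w_{i-1}/2)^2+\tau^2}-\tau+O(\tau t')\qquad(i\le3).$$
Define
$$G(\xi):=\sum_{i=1}^3\Bigl(\sqrt{(\beta w_i/2)^2+\xi^2}-\xi\Bigr)-\tfrac54\beta.$$
This function is decreasing, and $-3\xi\le G(\xi)\le-3\xi+2\xi^2$. By (3) and (7),
$$\Gamma(t')=\rho\eta+G(\tau/t')+O(\tau)+\frac{\|t'H+E\|^2}{2t'},$$
where the last term is nonnegative and $O(t')$.

If $t'\ge4\tau/(\rho\eta)$, then $\Gamma(t')\ge\rho\eta/4-O(\tau)>0$. If $t'\le\tau/(\rho\eta)$, then $G(\tau/t')\le G(\rho\eta)\le-2\rho\eta$, and so $\Gamma(t')\le-\rho\eta+O(\tau)<0$. This proves the bounds on $t_2$. Finally, $x^3=\bar x+t_2\bar d+O(\nu)$ lies in $\mathcal T_1(t_2)$ by (12), since $\nu/t_2\to0$. □

We can now prove the main result.

**Theorem 3.5** *Let $0<\rho\le4/5$ and $0<\sigma<1/2$. There exist a $P$-matrix $M\in\mathbb R^{10\times10}$, a vector $\hat q\in\mathbb R^{10}$ and a constant $c>0$ with the following property. Let $\mu>0$, $F(x)=Mx+\sqrt\mu\,\hat q$ and $0<\mu'\le c^2\mu$. For every $z^0\in\mathcal N(\mu)$, in particular for $z^0=z(\mu)$, the iterates of Algorithm 2.4 with $\varphi=\varphi_{\mu'}$ satisfy*
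$$\|F_{\varphi_{\mu'}}(z^j)\|\ge c\sqrt\mu\qquad\text{for all }j\le c\sqrt{\mu/\mu'}.$$
*Consequently, none of these iterates belongs to $\mathcal N(\mu')$.*

**Proof.** Take $M$ as above and $\hat q:=q/N$. By (2), it suffices to consider $F(x)=Mx+q$ with the parameters $N^2$ and $\nu:=N^2\mu'/\mu$.

For small $\nu$, Lemma 3.4 gives $x^3\in\mathcal T_1(t)$ with $t:=t_2\le\eta$, and $\chi_\nu$ is an $\eta t$-smoothing. Lemma 3.3 now applies repeatedly as long as $\|x^j-\bar x\|\le\eta$. Since $\|x^3-\bar x\|=O(\sqrt\nu)$ and each further step moves $x$ by $O(\sqrt\nu)$, this is the case for $3\le j\le c'/\sqrt\nu$ with some $c'>0$.

For these $j$ we have $\|F_{\varphi_\nu}(z^j)\|=2\|H(x^j)\|\ge2$. By (1), this also holds for $j<3$. Scaling back by $\sqrt\mu/N$ and choosing $c$ small enough proves the assertion. □

The slow phase is not removed by choosing another concave smoothing, or by decreasing the parameter between Newton steps.

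**Theorem 3.6** *Let $\rho,\sigma$ be as in Theorem 3.5, and let $F(x)=Mx+q$ be given by (4). There is a constant $c>0$ such that, for every $0<\tau\le c$, the unit ball around $\bar x$ contains a nonempty open set of points $x^0$ with the following property. Start Algorithm 2.4 at $(x^0,F(x^0))$, and use in each iteration the function associated with an arbitrary $\tau$-smoothing, which may change from one iteration to the next. Then $\|\min\{x^j,y^j\}\|\ge1$ for all $j\le c/\tau$.*

**Proof.** Choose a power $t$ of $\rho$ with $\tau/\eta\le t<\tau/(\rho\eta)$. Then every $\tau$-smoothing is an $\eta t$-smoothing, and $t\le\eta$ if $c$ is small. By (12), all $x^0$ sufficiently close to $\bar x+t\bar d$ belong to $\mathcal T_1(t)$. Apply Lemma 3.3 repeatedly as in the preceding proof. □

## 4 Upper Bounds

In this section $\rho\in(0,1)$ and $\sigma\in(0,1/2)$ are arbitrary. We make the following assumption.

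**(A)** $F$ is a continuously differentiable uniform $P$-function with modulus $\gamma$, $\|F'(x)\|\le L$ for all $x$, and $F'$ is Lipschitz-continuous with constant $L_1\ge0$.

The letters $c,C$, with or without subscripts, denote positive constants depending only on $n,\gamma,L,\rho,\sigma$. The Jacobians of $F$ lie in the compact set of matrices $A$ with $\|A\|\le L$ and $\max_i\xi_i(A\xi)_i\ge\gamma\|\xi\|^2$ for all $\xi$. Lemma 2.3 therefore gives
$$\|\Delta z^j\|\le C\|F_\varphi(z^j)\|.\tag{13}$$

Let $r:=\|F_\varphi(z^0)\|>0$, and call an iteration $j$ *active* if $\|F_\varphi(z^j)\|>r/2$. We assign to it the time $\theta_j:=t_0+\cdots+t_{j-1}$. By (1), $\|F_\varphi(z^j)\|\le r\exp(-\sigma\theta_j)$. Hence
$$\theta_j\le1/\sigma\quad\text{for every active }j.\tag{14}$$
We also note that a step $t\le1/2$ satisfies (1) whenever
$$\|F_\varphi(z^j+t\Delta z^j)-(1-t)F_\varphi(z^j)\|\le\tfrac t4\|F_\varphi(z^j)\|,\tag{15}$$
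because $(1-3t/4)^2\le1-t$ for such $t$.

**Theorem 4.1** *Assume (A) and let $\mu>0$. The number of active iterations is at most*

*(a) $C(1+L_1r+r/\sqrt\mu)$ if $\varphi=\varphi_\mu$;*

*(b) $C(1+L_1r)$ if $\varphi=\psi_\mu$.*

**Proof.** The Jacobian of $F_{\varphi_\mu}$ has Lipschitz constant at most $C(L_1+1/\sqrt\mu)$. By (13) and (15),
$$t_j\ge\frac c{1+L_1r+r/\sqrt\mu}.\tag{16}$$
Together with (14), this proves (a).

For (b), put $\omega:=\sqrt{a^2+b^2+2\mu}$. Then $|\psi_\mu|\le3\omega$, $\|\nabla\psi_\mu\|\le3$ and $\|\nabla^2\psi_\mu\|\le1/\omega$. Hence the Hessian of $\psi_\mu^2$ is bounded independently of $\mu$. Apply Taylor's theorem to $F$ and to $\psi_\mu^2$, and use (13). For $t\le1/(1+L_1r)$ this yields
$$\|F_{\psi_\mu}(z^j+t\Delta z^j)\|^2\le\bigl(1-2t+C(1+L_1r)t^2\bigr)\|F_{\psi_\mu}(z^j)\|^2.$$
Thus $t_j\ge c/(1+L_1r)$, and (14) proves (b). □

We turn to strongly monotone functions. Write $s:=y-x$, $A:=F'(x)$, $\Lambda:=\operatorname{diag}(\chi_\mu'(s_i))$ and $\Phi=(\Phi^1,\Phi^2):=F_{\varphi_\mu}(z)$. The Newton equations are
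$$A\Delta x-\Delta y=-\Phi^1,\qquad\Delta x+\Delta y+(2\Lambda-I)\Delta s=-\Phi^2,\tag{17}$$
where $\Delta s=\Delta y-\Delta x$. The next lemma excludes the cancellation of directions used in Section 3. It rests on Minty's correspondence [12] between monotone and nonexpansive mappings.

**Lemma 4.2** *Let $\|A\|\le L$ and $\xi^TA\xi\ge\gamma\|\xi\|^2$ for all $\xi$, and put $\kappa:=\sqrt{1-\gamma/(1+L)^2}$. Fix $\Phi$, an index set $J$, and slopes $\lambda_i\in[0,1]$ for $i\notin J$. Let $\delta^0$ be the vector $\Delta s_J$ obtained from (17) when $\lambda_i=1/2$ for $i\in J$. Then, for any choice of $\lambda_i\in[0,1]$, $i\in J$, the resulting vector $\delta=\Delta s_J$ satisfies*
$$\|\delta\|\le\frac{\|\delta^0\|}{1-\kappa},\qquad(\delta^0)^T\delta\ge\frac{1-\kappa}4\|\delta^0\|^2.$$

**Proof.** The difference of the two solutions has the form $(\xi,A\xi)$. Put $U:=A\xi-\xi$ and $V:=A\xi+\xi$. Then
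$$\|U\|^2=\|V\|^2-4\xi^TA\xi\le\kappa^2\|V\|^2.$$
By (17), $|V_i|\le|U_i|$ for $i\notin J$ and $|V_i|\le|\delta_i|$ for $i\in J$. Hence $\|\delta-\delta^0\|=\|U_J\|\le\kappa\|\delta\|$. This implies
$$(1-\kappa)\|\delta\|\le\|\delta^0\|\le2\|\delta\|,\qquad(\delta^0)^T\delta\ge(1-\kappa)\|\delta\|^2,$$
and both assertions follow. □

**Theorem 4.3** *Assume (A), and let $F$ also be strongly monotone with modulus $\gamma$. For $\varphi=\varphi_\mu$ with $\mu>0$, the number of active iterations is at most*
$$C(1+L_1r)\log^n(2+r/\sqrt\mu).$$

**Proof.** By (2) we may assume $r=1$; this replaces $L_1$ by $L_1r$ and $\mu$ by $\mu/r^2$. Put $\tau:=\sqrt\mu$, and let $C_1$ bound $\|\Delta z^j\|$ and $\|\Delta s^j\|$. We use a large constant $Q\ge2C_1$ and a small constant $c_0\le1/2$, both depending only on $n,\gamma,L$.

Let $T$ be an interval of length $\ell\le c_0/(1+L_1)$. Its *iterations* are the active $j$ with $\theta_j\in T$. Call an index $i$ *critical* for $T$ if $|s_i^j|\le Q\ell$ for some iteration $j$ of $T$. We prove the following claim by induction on $m$:

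*If at most $m$ indices are critical for $T$, then $T$ has at most $(C\log(2+1/\tau))^mC$ iterations.*

The theorem follows from (14) and the case $m=n$.

If $\ell\le2\tau$, the number of iterations is bounded by a constant because of (16). So let $\ell>2\tau$, suppose that $T$ has an iteration, and let $J$ be the set of critical indices.

Over the iterations of $T$, the vectors $z$ and $s$ vary by at most $C_1\ell$. Thus $A$ and $\Phi$ vary by at most $Cc_0$. For $i\notin J$, the sign of $s_i$ is constant, and $\lambda_i$ varies by at most $2/Q$ by Lemma 2.6 (b).

Freeze $A$, $\Phi$ and the slopes outside $J$ at the first iteration of $T$, and let $\delta^0$ be as in Lemma 4.2. By Lemma 2.3, for each iteration $j$ of $T$ there is a vector $\delta$ as in Lemma 4.2 with
$$\|\Delta s_J^j-\delta\|\le C_2(c_0+1/Q),\tag{18}$$
where $C_2$ is independent of $c_0$ and $Q$. Put $c_1:=(1-\kappa)^2/512$, and choose $c_0,Q$ so that the right-hand side of (18) is at most $c_1$.

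*Case 1: $J$ is empty or $\|\delta^0\|\le(1-\kappa)/64$.* Then $\|\Delta s_J^j\|\le1/32$. For $t\le\ell$ we estimate the left-hand side of (15).

- The first block contributes at most $L_1C_1^2t^2/2\le c_0C_1^2t/2$.
- The components in $J$ contribute at most $2t\|\Delta s_J^j\|\le t/16$, by Lemma 2.6 (a).
- For $i\notin J$, we have $|s_i|\ge Q\ell/2$ along the trial step. The slope then varies by at most $4/Q$, so this component contributes at most $8C_1t/Q$.

For small $c_0$ and large $Q$, the total is at most $t/8$. As $j$ is active, (15) holds. Hence $t_j\ge\rho\ell$, and $T$ has at most $1+1/\rho$ iterations. In particular, the claim holds for $m=0$.

*Case 2: $\|\delta^0\|>(1-\kappa)/64$.* Let $p:=\delta^0/\|\delta^0\|$. Lemma 4.2 and (18) give $p^T\Delta s_J^j\ge c_1$. The iterations of $T$ are consecutive, so the piecewise linear interpolant of the values $p^Ts_J^j$ at the times $\theta_j$ has slope at least $c_1$. Let $\theta^*$ be its zero or, if there is none, the endpoint at which its absolute value is smallest. Then
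$$\|s_J^j\|\ge c_1|\theta_j-\theta^*|\quad\text{for all iterations }j\text{ of }T.\tag{19}$$

The part of $T$ within distance $\tau$ of $\theta^*$ has a bounded number of iterations. The rest is covered by $O(\log(2+1/\tau))$ sets of the form
$$T\cap\{\theta\mid2^k\tau\le|\theta-\theta^*|\le2^{k+1}\tau\},\qquad k\ge0.$$
Divide each of them into a bounded number of intervals $T'\subseteq T$ of length
$$\ell'<\frac{c_12^k\tau}{\sqrt n\,(Q+C_1)}.$$
If $T'$ has an iteration $j$, then by (19) some $i\in J$ satisfies $|s_i^j|>(Q+C_1)\ell'$. This index is not critical for $T'$. Neither is any index outside $J$. So $T'$ has at most $m-1$ critical indices, and summing the induction hypothesis over the intervals $T'$ proves the claim. □

These results give the upper bounds stated in the introduction.

**Corollary 4.4** *Assume (A), let $0<\mu'<\mu$ and $z^0\in\mathcal N(\mu)$, and put $D:=C(1+L_1\sqrt\mu)$.*

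*(a) Algorithm 2.4 with $\varphi_{\mu'}$ reaches $\mathcal N(\mu')$ within $D\sqrt{\mu/\mu'}$ iterations.*

*(b) If $F$ is also strongly monotone with modulus $\gamma$, then $D\log^{n+1}(2\mu/\mu')$ iterations suffice.*

*(c) If $\psi$ replaces $\varphi$ in the algorithm and in the definition of $\mathcal N$, then $D\log(2\mu/\mu')$ iterations suffice under (A) alone.*

**Proof.** By Lemma 2.2, the initial residual for the parameter $\mu'$ is at most $r_0:=(1/2+2\sqrt n)\sqrt\mu$. It has to be halved at most $C\log(2\mu/\mu')$ times, and after $k$ halvings it is at most $2^{-k}r_0$. Sum the bounds of Theorem 4.1 or Theorem 4.3 over these phases. □

## 5 Final Remarks

Consider the inexact continuation method of [10] with a prescribed sequence $\mu_k\downarrow0$, tolerances $\varepsilon_k=\sqrt{\mu_k}/2$ and the function $\varphi_\mu$. Let each subproblem be solved by Algorithm 2.4 with $\rho\le4/5$, started at the previous outer iterate, and let $M$ be the matrix of Theorem 3.5. By that theorem and Corollary 4.4 (a), the work per parameter reduction is bounded, uniformly in $k$ and $q$, if and only if the ratios $\mu_k/\mu_{k+1}$ are bounded.

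For example, the rule $\mu_{k+1}=\mu_k/2$ reaches the tolerance $\varepsilon_k$ in $O(\log(1/\varepsilon_k))$ Newton iterations after the first subproblem, for every $q$. The rule $\mu_{k+1}=\mu_k^2$ with $\mu_0<1$ needs $\Omega(\varepsilon_k^{-1/2})$ iterations for some $q$ with $\|q\|\le1$, for each large $k$. This vector $q$ depends on $k$, so there is no conflict with asymptotic convergence rates for a single problem.

The lower bounds concern the monotone rule (1). We make no claim for nonmonotone or exact line searches, or for methods with predictor steps. The set of bad starting points in Theorem 3.5 has nonempty interior and does not depend on $\mu'$, but we do not assert that the bound survives perturbations of $M$ and $q$. We have not tried to optimize the dimension ten, the threshold $4/5$ or the constant $c$. Whether the power of the logarithm in Theorem 4.3 must grow with $n$ is left open.
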